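\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tp}{^{\top}}
\newcommand{\ws}{w^{\star}}
\newcommand{\tw}{\widetilde{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Efficient Linear Bandits through the Spectrum of the Optimal Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for sketched linear contextual bandits depend on the spectrum of the actions that the algorithm selects. We prove that it is enough to control the spectrum of the \emph{optimal} actions. Fix any sequence of $T$ decision sets, each with at most $K$ actions in $\R^d$, and consider the correlation matrix of the optimal actions. We give an algorithm with amortized time $\tO((K+m)d)$ per round whose regret is $\tO(\sqrt{KmT})$ whenever the eigenvalues of this matrix beyond the $m$-th sum to at most $Km^2$. A second, polynomial-time algorithm has the same regret whenever the $(m+1)$-th eigenvalue is at most $m$, however heavy the tail. The suboptimal actions are arbitrary, and the regret does not depend on $d$. In contrast, OFUL can have linear regret even when all optimal actions coincide. Matching lower bounds determine the minimax regret up to logarithmic factors: for every $K$ as a function of the spectral tail, and for constant $K$ as a function of the whole spectrum.
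\end{abstract}

\section{Introduction}
In each round $t$ of a stochastic linear contextual bandit, a learner receives a decision set $D_t\subset\R^d$ of at most $K$ actions, plays $x_t\in D_t$, and observes $Y_t=x_t\tp\ws+\eta_t$. The vector $\ws$ is unknown and $\eta_t$ is noise. If $x_t^\star$ maximizes $x\tp\ws$ over $D_t$, the regret is
\[
R_T=\sum_{t=1}^T(x_t^\star-x_t)\tp\ws~.
\]

The running time and the regret of standard algorithms such as OFUL \citep{abbasi} both grow with $d$. \citet{kcc} showed that a sketch of size $m$ brings the update time down to $\cO(md)$. Their algorithm SOFUL has regret
\[
\tO\Big((1+\varepsilon_m)^{3/2}\big(m+d\ln(1+\varepsilon_m)\big)\sqrt T\Big)~,
\]
where $\varepsilon_m$ measures the spectral tail of $\sum_t x_tx_t\tp$. Thus $m$ replaces $d$ when the \emph{selected} actions are close to an $m$-dimensional subspace.

This is a condition on the run of the algorithm, and optimism works against it by seeking out new directions. For example, let $e_0,\dots,e_T$ be orthonormal, $\ws=e_0$, and $D_t=\{e_0/2,e_t\}$. After OFUL or SOFUL has played $e_1,\dots,e_{t-1}$, both actions of $D_t$ have estimated reward zero, and $e_t$ has twice the confidence width of $e_0/2$. Both algorithms therefore always play $e_t$ and have regret $T/2$, although the optimal action never changes.

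We ask whether it suffices that the actions \emph{worth playing} are close to a low-dimensional subspace. A catalog may contain a great variety of poor items, while its good items are described by a few factors. The learner does not know which items are good, and it cannot afford to learn the rewards of all the others. When $d$ and the suboptimal actions are unrestricted, the best published guarantee we know is of order $\sqrt K\,T^{3/4}$ \citep{abelong,foster}, even if the optimal actions lie on a line.

We show that the answer is yes. Let $\sigma^\star_1\ge\sigma^\star_2\ge\cdots$ be the eigenvalues of $\sum_t x_t^\star x_t^{\star\top}$, and let $\tau_m^\star=\sum_{i>m}\sigma^\star_i$. Our first algorithm takes a parameter $m$, uses amortized time $\tO((K+m)d)$ per round, and satisfies
\begin{equation}\label{eq:intro1}
R_T=\tO\Big(\Big(1+\frac{\tau_m^\star}{Km^2}\Big)\sqrt{KmT}\Big)~.
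\end{equation}
Together with a lower bound, this shows that the minimax regret under the constraint $\tau_r^\star\le\tau$ is $\widetilde\Theta\big(\sqrt{KrT}+(K\tau)^{1/4}\sqrt T\big)$, for $T\ge Kr^2$ and $\tau\le T$.

The tail is of order $T$ if the optimal actions are low-rank vectors plus isotropic noise of constant norm. Our second algorithm removes the tail from the analysis. It runs in polynomial time and satisfies
\begin{equation}\label{eq:intro2}
R_T=\tO\big(\sqrt{KmT}\big)\qquad\text{whenever}\quad\sigma^\star_{m+1}\le m~.
\end{equation}
For constant $K$, the least such $m$ gives the minimax rate for \emph{every} spectrum with $\sigma_1^\star\ge1$. Both results hold more generally against all sequences of available actions at once, each sequence being charged for its own spectrum. In this sense, the learner competes with the best low-dimensional subspace of actions in hindsight.

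The algorithms are pessimistic. For each accuracy $\alpha=1,\frac12,\frac14,\dots$, a fraction $p\propto1/\alpha$ of the rounds is spent on random actions whose \emph{lower} confidence bounds are within $\cO(\alpha)$ of the best one. An action with a wide confidence interval gets no credit. This can hurt only when that action is optimal. If the optimal actions have rank $m$, this happens in about $Km/(p\alpha^2)$ rounds, because data on other actions can only narrow the intervals. Each such round costs $\cO(\alpha)$. The total cost $Tp\alpha+Km/(p\alpha)$ is of order $\sqrt{KmT}$ for the right value of $p\alpha$.

Our setting is narrower than that of \citet{kcc} in some respects. The decision sets may not react to the learner, and the noise is independent across rounds. The bounds depend on $K$, which we show is unavoidable. We also store past actions, so we save time but not memory. As in SOFUL, $m$ is an input.

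\paragraph{Additional related work.}
\citet{chen} improved the dependence of SOFUL on the spectral error, \citet{wen} let the sketch grow with the data, and \citet{yang} split a fixed action set into low-rank clusters. These bounds, like the effective-dimension bound of \citet{valko}, involve the selected or the offered actions. \citet{hao} study a regime opposite to ours, in which the optimal actions span $\R^d$. Adaptive decision sets are studied by \citet{tjin}.

Several of our ingredients are known. That pessimism needs only the comparator to be covered by the data is a principle of offline learning \citep{jin}. Exploration at a rate inverse to the gap is due to \citet{abelong}, and \citet{xu} use a potential argument along the actions of a fixed policy. Separating the data into levels to obtain independence is due to \citet{auer}; see also \citet{chu}. Infrequent updates appear in \citet{abbasi} and \citet{ruan}. The sources of our linear-algebraic tools are given where they are used.

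\section{Notation and preliminaries}
We write $\|x\|_V=\sqrt{x\tp Vx}$. The notation $\tO$ hides powers of $\ln(KT/\delta)$, where $\delta\in(0,1)$ is the confidence parameter, and hides no dependence on $d$. Running times count arithmetic operations on real numbers.

An \emph{instance} consists of a vector $\ws$ with $\|\ws\|\le1$ and nonempty subsets $D_1,\dots,D_T$ of the unit ball, with $|D_t|\le K$ and $K\ge2$. It is fixed before play, and the learner knows $K$ and $T$. The noise is $\eta_t=\eta_t(x_t)$. The families $(\eta_t(x))_{x\in D_t}$ are independent across rounds and independent of the learner's randomness, and $\E e^{s\eta_t(x)}\le e^{s^2/2}$ for all $s\in\R$.

A \emph{comparator} $u$ is a set of rounds $\cT\subseteq\{1,\dots,T\}$ together with actions $u_t\in D_t$ for $t\in\cT$. Let $\sigma_1(u)\ge\sigma_2(u)\ge\cdots$ be the eigenvalues of $\sum_{t\in\cT}u_tu_t\tp$, padded with zeros, and define
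\[
\tau_m(u)=\sum_{i>m}\sigma_i(u)~,\qquad R_T(u)=\sum_{t\in\cT}(u_t-x_t)\tp\ws~.
\]
Taking all rounds and $u_t=x_t^\star$ gives back $\sigma_i^\star$, $\tau_m^\star$ and $R_T$. Given an integer $m\ge1$, we set
\[
\Lambda=\big\lceil\ln(64KT^2/\delta)\big\rceil~,\qquad\lambda=2m\Lambda~.
\]

\section{Sketching the inverse correlation matrix}
Let $Z\in\R^{n\times d}$ have rows of norm at most $1$, let $y\in\R^n$, and put $V=\lambda I+Z\tp Z$. We need the regularized least squares estimate $V^{-1}Z\tp y$ and the widths $\|x\|_{V^{-1}}$. A sketch of the top eigenvectors of $V$ is of little use here, since those may all come from suboptimal actions. Following \citet{ss}, we instead sketch $V^{-1}$ by combining a random projection with a linear solver. Our solver is the randomized Kaczmarz method \citep{sv}.

\begin{algorithm}[H]
\caption{(Sketch)}\label{alg:sketch}
\begin{algorithmic}[1]
\Require $Z,y$. Let $q=5\Lambda$.
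\State Define \textsc{Solve}$(y',\xi)$ as follows. Start from $(v,h)=\xi\in\R^{d+n}$. Repeat $4n\Lambda$ times: project $(v,h)$ onto the solution set of a uniformly random one of the $n$ equations $Zv+\sqrt\lambda\,h=y'$. Return $v$.
\State $\tw\gets$ \textsc{Solve}$(y,0)$
\State $v_j\gets$ \textsc{Solve}$(0,\xi_j)$ for independent $\xi_1,\dots,\xi_q\sim\mathcal N(0,I/\lambda)$
\Ensure $\tw$ and $S=q^{-1/2}[v_1,\dots,v_q]\tp$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sketch]\label{lem:sketch}
Algorithm~\ref{alg:sketch} takes time $\cO(\Lambda^2(n+1)d)$. There is a random matrix $S^\circ$ with $q$ independent $\mathcal N(0,V^{-1}/q)$ rows such that
\[
\E\|\tw-V^{-1}Z\tp y\|^2\le e^{-2\Lambda}\|y\|^2\qquad\text{and}\qquad\E\|S-S^\circ\|_F^2\le e^{-2\Lambda}n~.
\]
\end{lemma}

\section{Sketched pessimistic elimination}
Let $L$ be the largest integer with $4^L\le\max\{1,T/(K\lambda)\}$, and let $N=2^{L+1}-1$. Each \emph{level} $\ell=0,\dots,L$ has an accuracy, a probability and a refresh period, given by
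\[
\alpha_\ell=2^{-\ell}~,\qquad p_\ell=\frac{2^\ell}{N}~,\qquad b_\ell=\frac{K}{p_\ell\alpha_\ell^2}=KN2^\ell~.
\]
Each level $\ell<L$ keeps its own record of actions and rewards, which is initially empty. We call the resulting algorithm SPE.

\begin{algorithm}[H]
\caption{(SPE)}\label{alg:spe}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State For each $\ell<L$ such that $b_\ell$ divides $t-1$, compute $(\tw_\ell,S_\ell)$ by Algorithm~\ref{alg:sketch} from the record of level $\ell$
\State Set $A_0\gets D_t$, and $f(x)\gets-1$ for all $x\in D_t$
\For{$\ell=0,\dots,L-1$}
\State $F_\ell\gets\big\{x\in A_\ell:\|S_\ell x\|\le\alpha_\ell/(4\sqrt\Lambda)\big\}$ \Comment{familiar actions}
\State $f(x)\gets\max\{f(x),\ \tw_\ell\tp x-2\alpha_\ell\}$ for all $x\in F_\ell$ \Comment{lower bounds}
\State $A_{\ell+1}\gets\big\{x\in A_\ell:f(x)\ge\max_{z\in A_\ell}f(z)-4\alpha_\ell\big\}$
\EndFor
\State Draw $\ell_t\sim(p_0,\dots,p_L)$, play a uniformly random $x_t\in A_{\ell_t}$, and observe $Y_t$
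\State If $\ell_t<L$, add $(x_t,Y_t)$ to the record of level $\ell_t$ with probability $|A_{\ell_t}|/K$
\EndFor
\end{algorithmic}
\end{algorithm}

Each action of $A_\ell$ is thus recorded at level $\ell<L$ with probability exactly $p_\ell/K$.

\begin{theorem}\label{thm:tail}
With probability at least $1-\delta$, SPE satisfies, simultaneously for all comparators $u$,
\[
R_T(u)=\tO\Big(\Big(1+\frac{\tau_m(u)}{Km^2}\Big)\sqrt{KmT}\Big)~.
\]
Its expected total running time is $\tO((K+m)dT)$.
\end{theorem}

Since $\tau_m^\star\le T$ always holds, the choice $m=\lceil\sqrt{T/K}\rceil$ gives regret $\tO(K^{1/4}T^{3/4})$ on all instances with $T\ge K$. For fixed sequences of decision sets, this improves the factor $K^{1/2}$ in the upper bound of \citet{abelong} to the factor $K^{1/4}$ in their lower bound, up to logarithms.

\section{Filtered pessimistic elimination}
To prove~\eqref{eq:intro2} we must strip the flat part of the spectrum from the optimal actions, without knowing which actions these are. We build an online filter that does this for all subsequences of a stream at once. It has a scale $\mu\ge1$ and two kinds of components.

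A \emph{gate} with threshold $\theta$ keeps a matrix $V$, initially $\mu I$. On input $z$ it sets $V\gets V+zz\tp$, and then lets $z$ pass if and only if $\|z\|^2_{V^{-1}}\le\theta$.

A \emph{tracker} keeps a matrix $G$, initially $0$, and a subspace $H$, initially $\{0\}$, with orthogonal projector $P$. On input $z$ it sets $G\gets G+zz\tp$. While $(I-P)G(I-P)$ has an eigenvalue above $3\mu$, it adds a corresponding eigenvector to $H$. It then outputs $Pz$.

The tracker is essentially the online PCA rule of \citet{kl}. Repeated removal of high-leverage points is used offline by \citet{ruan} and \citet{dkklt}.

\begin{algorithm}[H]
\caption{(Filter)}\label{alg:filter}
\begin{algorithmic}[1]
\Require $\mu\ge1$, $n\ge2$, and a stream $y_1,y_2,\dots$ of at most $n$ vectors of norm at most $1$
\State Let $c=\lceil\log_2n\rceil+2$, let $J\ge0$ be the least integer with $2^J\mu\ge n$, and let $d_j=2^{J-j}\mu$
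\State Stage $j=1,\dots,J$ consists of $c^2$ gates in series, with threshold $\theta_j=d_j/(2cn)$, followed by a tracker
\State Send each $y_i$ through stages $1,\dots,J$, feeding the output of each stage to the next
\State If a gate stops it, \emph{reject} $y_i$. Otherwise \emph{accept} it, and let its \emph{feature} $\phi_i$ be the final output
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Filter]\label{thm:filter}
Each feature $\phi_i$ is an orthogonal projection of $y_i$, and
\[
\sum_{i\ \mathrm{accepted}}\big((y_i-\phi_i)\tp w\big)^2\le3c^4\mu\|w\|^2\qquad\text{for all }w~.
\]
Moreover, let $1\le m\le\mu$, and let $\cS$ be any set of indices such that the $(m+1)$-th eigenvalue of $\sum_{i\in\cS}y_iy_i\tp$ is at most $m$. Then at most $56c^9mn/\mu$ indices of $\cS$ are rejected, and there is a subspace $U$ of dimension at most $m$ with
\[
\sum_{i\in\cS\ \mathrm{accepted}}\dist(\phi_i,U)^2\le13c^5m\mu~.
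\]
\end{theorem}

\emph{Filtered SPE} runs one filter for each level $\ell<L$, with $n=KT$ and $\mu_\ell=Km/p_\ell$. Every filter reads all the actions of $D_1,D_2,\dots$ in a fixed order. Level $\ell$ uses the feature of $x$ in place of $x$ in the products $S_\ell x$ and $\tw_\ell\tp x$, and in its record. An action rejected by its filter is neither placed in $F_\ell$ nor recorded at level $\ell$. The rest of Algorithm~\ref{alg:spe} is unchanged. The filters need a polynomial number of matrix inversions and eigendecompositions.

\begin{theorem}\label{thm:eig}
With probability at least $1-\delta$, filtered SPE satisfies $R_T(u)=\tO(\sqrt{KmT})$ simultaneously for all comparators $u$ with $\sigma_{m+1}(u)\le m$.
\end{theorem}

We have not tried to optimize the logarithmic factors.

\section{Lower bounds}
A direct sum of multi-armed bandits shows that both conditions have the right form.

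\begin{theorem}\label{thm:lower}
Let $k\ge1$ be an integer and $T\ge\max\{k,Kk^2/4\}$. For every policy there is an instance with standard Gaussian noise such that $\sigma_1^\star\le Kk/16$, $\sigma^\star_{k+1}=0$, and $\E R_T\ge\sqrt{KkT}/16$.
\end{theorem}

In the next statement, the minimax regret of a class is the least worst-case value of $\E R_T$, with $d$ unrestricted.

\begin{corollary}[Minimax regret]\label{cor:minimax}
\emph{(a)} Let $r\ge1$, $T\ge Kr^2$ and $0\le\tau\le T$. The minimax regret of the instances with $\tau_r^\star\le\tau$ is $\widetilde\Theta\big(\sqrt{KrT}+(K\tau)^{1/4}\sqrt T\big)$.

\emph{(b)} Let $s_1\ge s_2\ge\dots\ge0$ satisfy $s_1\ge1$ and $\sum_is_i\le T$, and let $m(s)=\min\{m\ge1:s_{m+1}\le m\}$. The minimax regret of the instances with $\sigma_i^\star\le s_i$ for all $i$ is $\Omega\big(\sqrt{m(s)T}\big)$ and $\tO\big(\sqrt{Km(s)T}\big)$.
\end{corollary}

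\citet{kcc} also prove a gap-dependent bound that is polylogarithmic in $T$. No such bound holds in terms of the optimal actions alone.

\begin{proposition}\label{prop:gap}
Let $T\ge K$. For every policy there is a noiseless instance with $\sigma_2^\star=0$, in which every suboptimal action has gap at least $1/6$, and $\E R_T\ge\sqrt{KT}/48$.
\end{proposition}

\section{Proofs}
We first recall standard tools and analyze the sketch and the filter. Both regret bounds then follow from a single proposition.

\subsection{Tools from the analysis of linear contextual bandits}
Let $z_1,\dots,z_n$ have norm at most $1$, let $\mu\ge1$, and put $G_i=\sum_{s\le i}z_sz_s\tp$. For every subspace $U$ of dimension at most $m$,
\begin{equation}\label{eq:logdet}
\sum_{i=1}^n\|z_i\|^2_{(\mu I+G_i)^{-1}}\ \le\ \ln\det(I+G_n/\mu)\ \le\ m\ln(1+n)+\frac1\mu\sum_{i=1}^n\dist(z_i,U)^2~.
\end{equation}
For the first inequality, the $i$-th term equals $1-\det(\mu I+G_{i-1})/\det(\mu I+G_i)$, and $1-a\le\ln(1/a)$. For the second, the top $m$ eigenvalues of $G_n$ are at most $n$, and the others sum to at most $\sum_i\dist(z_i,U)^2$.

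\begin{lemma}[Martingale Chernoff bounds]\label{lem:chernoff}
Let $Q_1,Q_2,\dots$ be $k\times k$ matrices adapted to a filtration $(\cF_t)$, with $0\preceq Q_t\preceq I$, and let $\bar Q_t=\E[Q_t\mid\cF_{t-1}]$.

\emph{(a)} With probability at least $1-ke^{-\Lambda}$, $\ \frac12\sum_{s\le t}\bar Q_s\preceq\sum_{s\le t}Q_s+\Lambda I$ for all $t$.

\emph{(b)} If $k=1$, then with probability at least $1-e^{-\Lambda}$, $\ \sum_{s\le t}Q_s\le2\sum_{s\le t}\bar Q_s+\Lambda$ for all $t$.
\end{lemma}
\begin{proof}
For a fixed symmetric $H$ and a bounded random symmetric $X$, we have $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$ \citep[Corollary~3.3]{tropp}. Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\log\E[e^{-Q_t}\mid\cF_{t-1}]\preceq-\bar Q_t/2$. Hence $\tr\exp\sum_{s\le t}(\bar Q_s/2-Q_s)$ is a nonnegative supermartingale starting at $k$, and Ville's inequality gives (a). For (b), use $e^a\le1+2a$ and the supermartingale $\exp\sum_{s\le t}(Q_s-2\bar Q_s)$.
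\end{proof}

\subsection{Linear algebra and sketching tools}
\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The case $n=0$ is immediate, so let $n\ge1$. Each projection takes time $\cO(d)$, which gives the running time. The orthogonal projection of a starting point $\xi=(g,h_0)$ onto the solution set of all $n$ equations has first block
\[
v^\circ=V^{-1}\big(\lambda g+Z\tp(y'-\sqrt\lambda\,h_0)\big)~.
\]
For $\xi=0$ and $y'=y$ this is $V^{-1}Z\tp y$. For $\xi\sim\mathcal N(0,I/\lambda)$ and $y'=0$ it has law $\mathcal N(0,V^{-1})$, and we form $S^\circ$ from these vectors.

Let $M=[Z,\sqrt\lambda I]$, and let $e$ be the current iterate minus the projection of $\xi$. The vector $e$ stays in the row space of $M$, and $MM\tp\succeq\lambda I$, so $\|Me\|^2\ge\lambda\|e\|^2$. The rows of $M$ have squared norm at most $2\lambda$. One step therefore decreases $\|e\|^2$ in expectation by at least $\|Me\|^2/(2\lambda n)\ge\|e\|^2/(2n)$, and $4n\Lambda$ steps contract it by $e^{-2\Lambda}$. Initially, $\|e\|^2\le\|y\|^2/\lambda$ in the first case and $\E\|e\|^2=n/\lambda$ in the second.
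\end{proof}

In the next two lemmas, $n$, $c$ and $\mu$ are as in Algorithm~\ref{alg:filter}, and the input consists of at most $n$ vectors of norm at most $1$. We write $\Psi(G)=\ln\det(I+G/\mu)$. Note that $1+\ln(1+n)\le c$.

\begin{lemma}[Gates]\label{lem:gates}
The correlation matrix $G$ of the vectors that pass $c^2$ gates in series, each with threshold $\theta$, satisfies $\Psi(G)\le\frac12+cn\theta$.
\end{lemma}
\begin{proof}
Let $G_s$ be the correlation matrix of the vectors that pass the first $s$ gates. The matrix kept by gate $s$ never exceeds $\mu I+G_{s-1}$, so $\tr\big((\mu I+G_{s-1})^{-1}G_s\big)\le n\theta$. For $0\le a\le n$ we have $\ln(1+a)\le ca/(1+a)$, so $\tr\big((\mu I+G_{s-1})^{-1}G_{s-1}\big)\ge\Psi(G_{s-1})/c$. By concavity of $\Psi$,
\[
\Psi(G_s)\le\Psi(G_{s-1})+\tr\big((\mu I+G_{s-1})^{-1}(G_s-G_{s-1})\big)\le\Big(1-\frac1c\Big)\Psi(G_{s-1})+n\theta~.
\]
Since $\Psi(G_0)\le n$, we get $\Psi(G_{c^2})\le ne^{-c}+cn\theta\le\frac12+cn\theta$.
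\end{proof}

\begin{lemma}[Tracker]\label{lem:tracker}
Let a tracker receive vectors $z_i$ with correlation matrix $G$, and let $P_i$ be its projector after processing $z_i$. Its final subspace lies in the span of the inputs and has dimension at most $\Psi(G)$. Moreover,
\[
\sum_i\big((z_i-P_iz_i)\tp w\big)^2\le3c^2\mu\|w\|^2\qquad\text{for all }w~.
\]
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_D$ be the orthonormal vectors added, in order. Each lies in the span of the earlier ones and the inputs received so far. This proves the first claim and gives $D\le n$.

Let $Z$ have the inputs as rows, and let $Z_l$ consist of the rows received when $v_l$ is added. Then $\|Z_lv_l\|^2>3\mu$. By the eigenvector equation, $Z_lv_l$ is orthogonal to $Z_lv_{l'}$ for all $l'>l$. So $Zv_l$ is at squared distance more than $3\mu$ from the span of $Zv_{l+1},\dots,Zv_D$. With $W=[v_1,\dots,v_D]$, this gives $\det(W\tp GW)\ge(3\mu)^D$. By eigenvalue interlacing, $\Psi(G)\ge D\ln3\ge D$.

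For the last claim we use the Rademacher--Menshov decomposition. Write $w=\sum_lw_l$, where $w_l=(v_l\tp w)v_l$ for $l\le D$, the vector $w_{D+1}$ is the remainder, and $w_l=0$ for $D+1<l\le2^{c-1}$. For a dyadic interval $\mathcal I$ of indices, put $w_{\mathcal I}=\sum_{l\in\mathcal I}w_l$. The vector $(I-P_i)w$ is a sum of at most $c$ vectors $w_{\mathcal I}$, all with $\min\mathcal I>\operatorname{rank}P_i$.

For a fixed $\mathcal I$, the inputs $i$ with $\operatorname{rank}P_i<\min\mathcal I$ form an initial segment of the stream. At the end of this segment, $w_{\mathcal I}$ is orthogonal to the tracker's subspace. Hence the sum of $(z_i\tp w_{\mathcal I})^2$ over the segment is at most $3\mu\|w_{\mathcal I}\|^2$. By Cauchy--Schwarz, the sum in the lemma is at most $c\sum_{\mathcal I}3\mu\|w_{\mathcal I}\|^2=3c^2\mu\|w\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
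Let $H_i^j$ be the subspace of the $j$-th tracker after $y_i$ has been processed, and let $H_i^0=\operatorname{span}(y_1,\dots,y_i)$. Let $P_i^j$ be the projector onto $H_i^j$. These subspaces increase with $i$. By Lemma~\ref{lem:tracker}, applied to each prefix of the stream, $H_i^j\subseteq H_i^{j-1}$. Hence the output of stage $j$ on an index $i$ that survives it is $P_i^jy_i$. Lemmas~\ref{lem:gates} and~\ref{lem:tracker} give $\dim H_i^j\le\frac12+d_j/2\le d_j$ for $j\ge1$. Also $\dim H_i^0\le n\le d_0$.

The vector $y_i-P_i^jy_i$ is the sum of the residuals of $j\le c$ trackers. By Lemma~\ref{lem:tracker} and the triangle inequality,
\begin{equation}\label{eq:resid}
\sum_{i\text{ surviving stage }j}\big((y_i-P_i^jy_i)\tp w\big)^2\le E\|w\|^2~,\qquad E=3c^4\mu~.
\end{equation}
The case $j=J$ proves the first part of the theorem.

Let $U$ be spanned by the top $m$ eigenvectors of $\sum_{i\in\cS}y_iy_i\tp$. Write $y_i=a_i+r_i$ with $a_i\in U$ and $r_i\perp U$, so that $\sum_{i\in\cS}r_ir_i\tp\preceq mI$. Let $\cS_j$ be the set of indices of $\cS$ that survive stage $j$, with $\cS_0=\cS$. We claim that
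\begin{equation}\label{eq:tailj}
\sum_{i\in\cS_j}\dist(P_i^jy_i,U)^2\le13c^5md_j\qquad\text{for }j=0,\dots,J~.
\end{equation}
Each term is at most
\[
\|P_i^jy_i-a_i\|^2=\|P_i^jr_i\|^2+\|(I-P_i^j)a_i\|^2~.
\]
All the subspaces $H_i^j$ lie in the last one, so the terms $\|P_i^jr_i\|^2$ sum to at most $md_j$.

For the other terms, let $C_i=\sum_{s\in\cS_j,\,s\le i}a_sa_s\tp$, and let $v$ be a unit vector orthogonal to $H_i^j$. For $s\le i$ we have $y_s\tp v=(y_s-P_s^jy_s)\tp v$. Since $a_s=y_s-r_s$, inequality~\eqref{eq:resid} gives $v\tp C_iv\le2E+2m\le3E$. By Cauchy--Schwarz, $(a_i\tp v)^2\le4E\|a_i\|^2_{(EI+C_i)^{-1}}$. We maximize over $v$, sum over $i\in\cS_j$, and apply~\eqref{eq:logdet} to the vectors $a_i\in U$. This gives
\[
\sum_{i\in\cS_j}\|(I-P_i^j)a_i\|^2\le4Emc=12c^5m\mu~.
\]
As $\mu\le d_j$, the claim~\eqref{eq:tailj} follows. Its case $j=J$ is the last assertion of the theorem.

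It remains to count rejections. Consider a gate of stage $j+1$. Its scores $\|z\|^2_{V^{-1}}$ can only increase if we delete from $V$ the inputs outside $\cS$. By~\eqref{eq:logdet} and~\eqref{eq:tailj}, the scores of the inputs in $\cS$ sum to at most $mc+13c^5md_j/\mu\le14c^5md_j/\mu$. Dividing by $\theta_{j+1}=d_j/(4cn)$ shows that the gate stops at most $56c^6mn/\mu$ of them. There are at most $c^3$ gates.
\end{proof}

\subsection{Proof of the regret bounds (Theorems~\ref{thm:tail} and~\ref{thm:eig})}
We treat SPE as filtered SPE with a trivial filter, which accepts every action and leaves it unchanged. Let $\phi_{\ell,t}(x)$ be the level-$\ell$ feature of an accepted action $x\in D_t$. Features and rejections are deterministic, because they depend only on the decision sets. Define
\[
E_\ell=\sum_{t=1}^T\ \sum_{x\in D_t\text{ accepted}}\big((x-\phi_{\ell,t}(x))\tp\ws\big)^2~.
\]
For a comparator $u$, let $\rho_\ell(u)$ be the number of rounds $t\in\cT$ in which level $\ell$ rejects $u_t$, and let
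\[
\gamma_\ell(u)=\ln\det\Big(I+\frac{p_\ell}{K\lambda}\sum_{t\in\cT,\ u_t\text{ accepted}}\phi_{\ell,t}(u_t)\phi_{\ell,t}(u_t)\tp\Big)~.
\]

Put $B=\sqrt{K\lambda T}=\tO(\sqrt{KmT})$. If $L=0$, then $T<4K\lambda$, so $R_T(u)\le2T\le4B$ and both theorems hold. We assume $L\ge1$ from now on. The choice of $L$ then gives
\begin{equation}\label{eq:params}
\alpha_\ell p_\ell T=\frac TN\le2B~,\qquad\alpha_\ell b_\ell=KN\le\frac{2B}{\lambda}~,\qquad\alpha_\ell\ge2\sqrt{\Lambda/T}~,\qquad\Lambda\le B~.
\end{equation}

\begin{proposition}\label{prop:main}
There is a universal constant $C$ such that, with probability at least $1-\delta$, all comparators satisfy
\[
R_T(u)\le C\sum_{\ell<L}\Big[\alpha_\ell\,\rho_\ell(u)+B\Big(1+\frac{p_\ell E_\ell}{Km}+\frac{\gamma_\ell(u)}m\Big)\Big]~.
\]
\end{proposition}

\begin{proof}
In Steps 1--3 we fix a level $\ell<L$. We drop it from the notation, and we also drop the index $t$ from $\phi$. A \emph{block} is the interval of at most $b$ rounds that starts with a refresh of this level and ends before the next one. Within a block, let $Z$ have as rows the features recorded before the block, and let $V=\lambda I+Z\tp Z$. Write the corresponding rewards as $\bar y+\eta$, where $\bar y$ has entries $x_s\tp\ws$. Let $\bar w=V^{-1}Z\tp\bar y$ be the noise-free estimate. Let $\cF_{t-1}$ be generated by everything that happens before $\ell_t$ is drawn.

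\paragraph{Step 1: the noise and the sketch.}
Draw all internal randomness of the algorithm in advance, including $\ell_1,\dots,\ell_T$. Condition on it, and on the noise families of the rounds with $\ell_s<\ell$. The set $A_k$ depends only on the decision sets, the internal randomness, and the records of levels below $k$. By induction on $k\le\ell$, the conditioning therefore fixes $A_k$ in all rounds, and with it the actions recorded at level $k$. The noise families of the rounds with $\ell_s=\ell$ remain independent, with their original laws. Since $\|ZV^{-1}\phi\|\le\|\phi\|_{V^{-1}}$, each fixed feature $\phi$ satisfies
\[
|\phi\tp V^{-1}Z\tp\eta|\le\sqrt{2\Lambda}\,\|\phi\|_{V^{-1}}
\]
with probability at least $1-2e^{-\Lambda}$.

Given the record, $\|S^\circ\phi\|^2$ is distributed as $\|\phi\|^2_{V^{-1}}\chi^2_q/q$. By the chi-square Chernoff bound,
\[
\tfrac12\|\phi\|_{V^{-1}}\le\|S^\circ\phi\|\le\tfrac32\|\phi\|_{V^{-1}}
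\]
with probability at least $1-2e^{-q/5}=1-2e^{-\Lambda}$.

Let $\zeta=1/(8\sqrt T)$. We have $\sum_t\E Y_t^2\le2T$. By Lemma~\ref{lem:sketch} and Markov's inequality, each of the bounds
\[
\|\tw-\bar w-V^{-1}Z\tp\eta\|\le\zeta\qquad\text{and}\qquad\|S-S^\circ\|_F\le\zeta
\]
fails with probability at most $128T^2e^{-2\Lambda}\le e^{-\Lambda}$.

Assume that these bounds hold in all rounds and for all accepted actions of the round. By~\eqref{eq:params}, $\zeta$ is at most a quarter of the threshold $\alpha/(4\sqrt\Lambda)$ that defines $F$. An action $x\in F$ therefore has $\|\phi(x)\|_{V^{-1}}\le5\alpha/(8\sqrt\Lambda)$. Since $5\sqrt2/8+1/16<1$, we obtain
\begin{align}
x\in F\quad&\Longrightarrow\quad\|\phi(x)\|^2_{V^{-1}}\le\frac{\alpha^2}{2\Lambda}\quad\text{and}\quad|(\tw-\bar w)\tp\phi(x)|\le\alpha~,\label{eq:fam}\\
x\in A\setminus F\text{ accepted}\quad&\Longrightarrow\quad\|\phi(x)\|^2_{V^{-1}}\ge\frac{\alpha^2}{64\Lambda}~.\label{eq:unfam}
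\end{align}

\paragraph{Step 2: the comparator is rarely unfamiliar.}
Let $Q_t=\phi(x_t)\phi(x_t)\tp$ if round $t$ is recorded at this level, and $Q_t=0$ otherwise. Then $\bar Q_t=\frac pK\sum_x\phi(x)\phi(x)\tp$, where the sum is over the accepted actions of $A$. All features lie in a fixed space of dimension at most $KT$, and $\lambda\ge2\Lambda$. By Lemma~\ref{lem:chernoff}(a), with probability at least $1-KTe^{-\Lambda}$,
\begin{equation}\label{eq:cover}
\lambda I+\sum_{s\le t}Q_s\succeq\frac12\Big(\lambda I+\sum_{s\le t}\bar Q_s\Big)\qquad\text{for all }t~.
\end{equation}

Assume~\eqref{eq:cover}, and take any comparator. Let $\mathcal U$ be the set of rounds $t\in\cT$ in which $u_t$ is accepted and lies in $A\setminus F$. Define
\[
W_t=\lambda I+\frac pK\sum_{s\in\mathcal U,\ s\le t}\phi(u_s)\phi(u_s)\tp~.
\]
Consider a block that contains $k\le b$ rounds of $\mathcal U$, and let $W$ and $W'$ be the values of $W_t$ before and after it. By~\eqref{eq:cover}, $V\succeq W/2$. So~\eqref{eq:unfam} gives $\|\phi(u_t)\|^2_{W^{-1}}\ge\alpha^2/(128\Lambda)$ in each of the $k$ rounds. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$, and $p\alpha^2/K=1/b$,
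\[
\ln\frac{\det W'}{\det W}\ge\ln\Big(1+\frac k{128\Lambda b}\Big)\ge\frac k{256\Lambda b}~.
\]
Summing over the blocks yields
\begin{equation}\label{eq:count1}
|\mathcal U|\le256\,\Lambda\,b\,\gamma(u)~.
\end{equation}

\paragraph{Step 3: the bias is rarely large.}
Call a round \emph{biased} if some $x\in F$ has $|\bar w\tp\phi(x)-x\tp\ws|>\alpha$, and call the first such action its \emph{witness}. The witness is $\cF_{t-1}$-measurable, and it is recorded with conditional probability $p/K$. Consider the nondecreasing potential
\[
\Phi_t=\min_w\Big\{\lambda\|w\|^2+\sum_{s\le t\text{ recorded}}\big(x_s\tp\ws-\phi(x_s)\tp w\big)^2\Big\}~.
\]
Take $w=\ws$. The terms of the sum then lie in $[0,1]$, since $\phi(x_s)$ is a projection of $x_s$. By Lemma~\ref{lem:chernoff}(b), with probability at least $1-e^{-\Lambda}$,
\[
\Phi_T\le\lambda+2pE/K+\Lambda~.
\]

By the same lemma, the number $k$ of witnesses recorded in a given block is at most $2bp/K+\Lambda=2\alpha^{-2}+\Lambda$, with probability at least $1-e^{-\Lambda}$. Assume this for all blocks. Let $X$ have the features of these $k$ witnesses as rows, and let $r$ be the vector of their errors $x\tp\ws-\bar w\tp\phi(x)$. By~\eqref{eq:fam},
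\[
\|Xv\|^2\le\frac{k\alpha^2}{2\Lambda}\|v\|_V^2\le\|v\|_V^2\qquad\text{for all }v~.
\]
Before the block, the objective defining $\Phi$ equals its minimum plus $\|w-\bar w\|_V^2$. So during the block, $\Phi$ increases by at least
\[
\min_v\big\{\|v\|_V^2+\|r-Xv\|^2\big\}\ge\min_v\big\{\|Xv\|^2+\|r-Xv\|^2\big\}\ge\frac{\|r\|^2}2\ge\frac{k\alpha^2}2~.
\]
Hence at most $2\Phi_T/\alpha^2$ witnesses are ever recorded. By Lemma~\ref{lem:chernoff}(a) in dimension one, with probability at least $1-e^{-\Lambda}$ the number of biased rounds is at most
\begin{equation}\label{eq:count2}
\frac{2K}p\Big(\frac{2\Phi_T}{\alpha^2}+\Lambda\Big)\le b\,(4\Phi_T+2\Lambda)\le b\Big(7\lambda+\frac{8pE}K\Big)~.
\end{equation}

\paragraph{Step 4: the regret of one round.}
Fix $t\in\cT$. Say that level $\ell<L$ \emph{fails} if $u_t\in A_\ell\setminus F_\ell$ or if the round is biased for level $\ell$. Let $f_\ell$ be the function $f$ after its update at level $\ell$, and let $M_\ell=\max_{A_\ell}f_\ell$. A maximizer always survives to the next level, so $M_\ell$ is nondecreasing in $\ell$.

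Suppose that none of the levels $0,\dots,\ell$ fails. By~\eqref{eq:fam}, each level $k\le\ell$ estimates the mean reward of every action of $F_k$ to within $2\alpha_k$. Therefore $f_\ell(x)\le x\tp\ws$ for all $x$. Also $f_k(u_t)\ge u_t\tp\ws-4\alpha_k$ whenever $u_t\in A_k$ and $k\le\ell$.

We claim that $M_\ell\ge u_t\tp\ws-4\alpha_\ell$. This is clear if $u_t\in A_\ell$. Otherwise $u_t\in A_k\setminus A_{k+1}$ for some $k<\ell$, and then $M_\ell\ge M_k>f_k(u_t)+4\alpha_k\ge u_t\tp\ws$. It follows that every $x\in A_{\ell+1}$ satisfies
\[
x\tp\ws\ge f_\ell(x)\ge M_\ell-4\alpha_\ell\ge u_t\tp\ws-16\alpha_{\ell+1}~.
\]
Trivially, $(u_t-x)\tp\ws\le2\le16\alpha_0$ for $x\in A_0$. Let $k$ be the first level that fails, with $k=L$ if none does. Since $x_t\in A_{\min\{k,\ell_t\}}$,
\begin{equation}\label{eq:inst}
(u_t-x_t)\tp\ws\le16\,\alpha_{\ell_t}+16\sum_{\ell<L}\alpha_\ell\,\mathbb I\{\text{level $\ell$ fails in round $t$}\}~.
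\end{equation}

\paragraph{Step 5: summation.}
Since $\E\alpha_{\ell_t}=(L+1)/N$, Lemma~\ref{lem:chernoff}(b) gives $\sum_t\alpha_{\ell_t}\le2(L+1)T/N+\Lambda$ with probability at least $1-e^{-\Lambda}$. If level $\ell$ fails in round $t$, then $u_t$ is rejected, or $t\in\mathcal U$, or the round is biased. Summing~\eqref{eq:inst} over $\cT$ and using~\eqref{eq:params}, \eqref{eq:count1} and~\eqref{eq:count2},
\[
\frac{R_T(u)}{16}\le(4L+5)B+\sum_{\ell<L}\Big[\alpha_\ell\rho_\ell(u)+\frac{2B}\lambda\Big(256\Lambda\gamma_\ell(u)+7\lambda+\frac{8p_\ell E_\ell}K\Big)\Big]~.
\]
As $\lambda=2m\Lambda$ and $L\ge1$, this is the claimed bound. None of the events we assumed depends on the comparator. Their total failure probability is at most
\[
\big(L(5KT+3T+2)+1\big)e^{-\Lambda}\le9KT^2e^{-\Lambda}\le\delta~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For SPE we have $\rho_\ell(u)=0$ and $E_\ell=0$. Apply~\eqref{eq:logdet} with $\mu=K\lambda/p_\ell\ge Km$, and with $U$ spanned by the top $m$ eigenvectors of the comparator. This gives $\gamma_\ell(u)\le m\ln(1+T)+\tau_m(u)/(Km)$, and the regret bound follows from Proposition~\ref{prop:main}.

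Selecting an action takes time $\cO(LK\Lambda d)$. After the initial call on an empty record, level $\ell$ calls Algorithm~\ref{alg:sketch} at most $T/b_\ell$ times. Each record has expected size at most $p_\ell T$. Since $p_\ell T/b_\ell=T/(KN^2)\le4\lambda$, these calls take expected total time $\cO(\Lambda^2\lambda dT)=\tO(mdT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Apply Theorem~\ref{thm:filter} with $n=KT$ and $\mu=Km/p_\ell$, taking for $\cS$ the positions of the comparator's actions in the stream. We obtain
\[
\alpha_\ell\rho_\ell(u)\le56c^9\alpha_\ell p_\ell T\le112c^9B\qquad\text{and}\qquad\frac{p_\ell E_\ell}{Km}\le3c^4~.
\]
By~\eqref{eq:logdet} and the last assertion of Theorem~\ref{thm:filter},
\[
\gamma_\ell(u)\le m\ln(1+T)+\frac{p_\ell}{K\lambda}\cdot13c^5m\cdot\frac{Km}{p_\ell}\le14c^5m~.
\]
Proposition~\ref{prop:main} now gives $R_T(u)=\cO(Lc^9B)$.
\end{proof}

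\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $k$ orthogonal copies of the construction of \citet{acfs}. Let $n=\lfloor T/k\rfloor\ge T/(2k)$ and $\Delta=\frac14\sqrt{K/n}$. Take orthonormal vectors $e_{g,i}$ for $g\le k$ and $i\le K$. For $g=1,\dots,k$ in turn, offer the set $\{\Delta\sqrt k\,e_{g,i}:i\le K\}$ for $n$ rounds. Offer $\{0\}$ in any remaining rounds. The actions have squared norm at most $Kk/(16n)\le1$. Let $\ws=k^{-1/2}\sum_ge_{g,i_g}$, with independent uniform indices $i_g$. The correlation matrix of the optimal actions has $k$ nonzero eigenvalues, each equal to $nk\Delta^2=Kk/16$.

Fix $g$ and all the indices other than $i_g$. Let $N_i$ be the number of plays of action $i$ in group $g$. Write $\E_i$ for the expectation when $i_g=i$, and $\E_0$ for the expectation when all mean rewards in group $g$ are zero. The relative entropy of the second law with respect to the first is $\Delta^2\E_0N_i/2$. By Pinsker's inequality, $\E_iN_i\le\E_0N_i+\frac{n\Delta}2\sqrt{\E_0N_i}$. Averaging over $i$ gives
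\[
\frac1K\sum_i\E_iN_i\le\frac nK+\frac{n\Delta}2\sqrt{\frac nK}\le\frac{5n}8~.
\]
The average regret is therefore at least $\frac38kn\Delta\ge\sqrt{KkT}/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
We take $\delta=1/(2T)$ in the upper bounds.

(a) Use Theorem~\ref{thm:tail} with $m=\max\{r,\lceil\sqrt{\tau/K}\rceil\}$, for which $\tau_m^\star\le\tau\le Km^2$. Use Theorem~\ref{thm:lower} with $k=\max\{r,\lfloor\sqrt{\tau/K}\rfloor\}\ge\frac12\max\{r,\sqrt{\tau/K}\}$. Its instance belongs to the class, because either $k=r$ and $\tau_r^\star=0$, or $\tau_r^\star\le Kk^2\le\tau$.

(b) Let $m=m(s)$. The upper bound is Theorem~\ref{thm:eig}. The minimality of $m$ and the assumption $s_1\ge1$ give $s_1,\dots,s_m\ge m/2$, and hence $T\ge\max\{m,m^2/2\}$. Theorem~\ref{thm:lower}, with two actions per round and $k=m$, then gives an instance in the class.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
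The argument is that of apple tasting \citep{hll}. Split the rounds into $k=\lfloor\sqrt{T/K}\rfloor$ groups, each of length at least $\sqrt{KT}/2$. In group $g$, offer $0$ and the $K-1$ actions $x_{g,i}=(e_{g,i}-e_0)/2$, where $e_0$ and the $e_{g,i}$ are orthonormal. There are at least $\sqrt{KT}/4$ actions $x_{g,i}$ in total.

Under $\ws=e_0/3$, each $x_{g,i}$ has reward $-1/6$. If each is played with probability at least $1/2$, the expected regret is at least $\sqrt{KT}/48$. Otherwise, pick an $x_{g,i}$ that is played with probability less than $1/2$, and switch to $\ws=(e_0+2e_{g,i})/3$. This raises its reward to $1/6$ and changes no other reward. With probability more than $1/2$ it is still never played, so the expected regret is at least $\sqrt{KT}/24$. In both instances the optimal actions lie on a line.
\end{proof}

\end{document}
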